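# FIXED PRECISION ESTIMATION OF PRODUCTS FROM BIASED RUNS

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\theta=\mu_1\cdots\mu_k$, where each factor can be estimated by independent runs of any length $n$, with relative mean-square error at most $B/n$ for a known $B$. If the relative bias of a run is $O(B/n)$, a median of products attains relative precision $\varepsilon$ with confidence $1-\alpha$ at a cost of order $Bk^2\varepsilon^{-2}L$, where $L=\ln\alpha^{-1}$. We ask what the cost becomes when less, or nothing, is known about the bias. We consider algorithms which see only the outputs of the runs, with $\varepsilon\le\frac12$ and $\alpha\le\frac18$. For every known nonincreasing bias bound, the least cost is $Bk^2\varepsilon^{-2}LJ^2$ up to universal constants, where $J$ counts the steps of an explicit iteration of that bound. Without a bias bound, $J$ is of order $1+\ln_+(k/L)$, while nonrandomized algorithms need order $Bk^2\varepsilon^{-2}(k+L)$. In this case we also find two optimal leading constants as $\varepsilon,\alpha\to0$. For one factor the constant is $2\mathrm e$, in place of the $19.34$ of the usual median bound. For nonadaptive algorithms with $k\to\infty$ and $L/k\to\infty$ it is $8$.

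*Keywords:* Monte Carlo; product estimator; median trick; bias; multilevel method; confidence estimation

2020 Mathematics Subject Classification: Primary 65C05; Secondary 62C20; 68W20

## 1. Introduction

We study how much simulation is needed to estimate a product $\theta=\mu_1\cdots\mu_k$ of positive numbers so that
$$\mathrm P(|\hat\theta-\theta|\le\varepsilon\theta)\ge1-\alpha. \tag{1.1}$$
Niemiro and Pokarowski [15] achieve (1.1) by a median of products of averages (MPA), which joins the product estimator of [6] with the median trick of [11]. The two steps of their analysis need different information. The median step uses only the mean-square error (MSE). The product step also uses the fact that a run of length $n$ has bias $O(1/n)$, which they prove for Markov chain averages.

MPA cannot do without a bound on the bias. If every run overestimates its factor by a fraction $b$, then MPA returns $\theta(1+b)^k$. A bound on the MSE permits $b$ of order $n^{-1/2}$, and the cost then grows as $k^3$ instead of $k^2$. Is this a weakness of the estimator, or is the information really needed? More generally, how much is a given bound on the bias worth?

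We use the following model. A *run* of length $n\in\{1,2,\dots\}$ for factor $j$ returns a real random variable $\hat\mu_j(n)$. Given the past, its law depends only on $j$ and $n$. We know a number $B\ge1$ and a nonincreasing function $b$ such that
$$\mathrm E\Big(\frac{\hat\mu_j(n)}{\mu_j}-1\Big)^2\le\frac Bn, \tag{1.2}$$
$$\Big|\frac{\mathrm E\,\hat\mu_j(n)}{\mu_j}-1\Big|\le b(n). \tag{1.3}$$
We may assume that $b(n)\le\sqrt{B/n}$. If equality holds for all $n$, then (1.3) follows from (1.2), and we say that there is *no bias bound*.

An *instance* consists of numbers $\mu_j>0$ and laws of runs satisfying (1.2) and (1.3). An algorithm sees only the outputs of its runs, which it may choose sequentially and at random. It is *correct* if (1.1) holds for every instance. Its *cost* is the least deterministic bound on the total length of its runs. It is *nonadaptive* if it chooses all runs before seeing any output, and *nonrandomized* if the runs are its only source of randomness. Throughout,
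$$0<\varepsilon\le\tfrac12,\qquad0<\alpha\le\tfrac18,\qquad L=\ln\alpha^{-1},\qquad L'=\ln(2\alpha)^{-1}.$$
We write $\ln_+x=\max(\ln x,0)$, and $\asymp$ denotes equality up to universal constant factors.

Section 2 treats one factor with no bias bound, which is the setting of the median step in [15]. We replace the median by a rule of asymptotic cost $2\mathrm eB\varepsilon^{-2}L$, and show that no algorithm has a smaller constant.

In Section 3 we turn to products, still with no bias bound. A fixed schedule with runs of many lengths costs $O(Bk^2\varepsilon^{-2}(k+L))$. This order is optimal among nonrandomized algorithms. When $k\to\infty$, $L/k\to\infty$ and $\varepsilon\to0$, its leading constant $8$ is optimal among nonadaptive algorithms.

Section 4 contains the answer for all algorithms. Theorem 4.1 determines the order of the least cost simultaneously in $B$, $b$, $k$, $\varepsilon$ and $\alpha$. Any bias bound of order $n^{-\gamma}$ with fixed $\gamma>\frac12$ turns out to be as good as unbiasedness. Having no bias bound multiplies the cost by $(1+\ln_+(k/L))^2$. We then compare these results with multilevel methods and give examples. The lower bound in Theorem 4.1 is proved in Appendix A.

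## 2. Replacing the 'median trick'

In this section and the next there is no bias bound. Put $\eta=\varepsilon/(1+\varepsilon)$. For $u,v,t>0$ and real $y$, let
$$d(u,v)=1-\frac{\min(u,v)}{\max(u,v)},\qquad w_t(y,u)=\frac12\Big(1+\frac{(y/u-1)^2}{t^2}\Big).$$
Our estimators are built from a random set $U\subset(0,\infty)$ such that
$$\mathrm P(\theta\in U)\ge1-\alpha,\qquad d(u,v)\le2\eta\quad\text{for all }u,v\in U. \tag{2.1}$$
We take $\hat\theta=(1+\varepsilon)\inf U$, or $\hat\theta=1$ if $U$ is empty. The second condition in (2.1) gives $u(1-\varepsilon)/(1+\varepsilon)\le\inf U\le u$ for every $u\in U$. Hence (2.1) implies (1.1).

**Proposition 2.1.** *Let $k=1$, and let $\hat\theta_1,\dots,\hat\theta_m$ be independent runs of length $n$, where*
$$n\ge\mathrm e\,(1+\varepsilon)^2B\varepsilon^{-2},\qquad m\ge2L.$$
*Put $t=\eta/\sqrt{\mathrm e}$. Then $U=\{u>0:\prod_{i=1}^mw_t(\hat\theta_i,u)<\alpha^{-1}\}$ satisfies (2.1).*

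**Proposition 2.2.** *With no bias bound, for every $k$, the cost $N$ of any correct algorithm satisfies*
$$N\ge2\mathrm e\,(1-\varepsilon)^2Bk^2\varepsilon^{-2}\big(L'-\sqrt{2\mathrm eL'}\big).$$

For $k=1$ the least cost is therefore asymptotically $2\mathrm eB\varepsilon^{-2}L$ as $\varepsilon,\alpha\to0$. The numbers $\mathrm e$ and $2$ take the places of $C_1$ and $C_2$ in [15, Proposition 2.1], whose product is about $19.34$.

For *unbiased* samples that constant was reduced to $6.96$ in [9], and the optimal value is $2$; see [2] and [10]. Van Parys and Zwart [18] find exact error exponents for many moment classes, again with the mean equal to the target. Our proofs follow the principle, used in [12] and [18], of matching an exponential bound with a least favourable pair of laws.

We need two lemmas.

**Lemma 2.1.** *If $n\ge B/t^2$, then $\mathrm E\,w_t(\hat\mu_j(n),\mu_j)\le1$. Moreover, for all $y$, $u$ and $v$,*
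$$w_t(y,u)\,w_t(y,v)\ge\Big(\frac{d(u,v)}{2t}\Big)^2. \tag{2.2}$$

*Proof.* The first claim follows from (1.2). By the Cauchy–Schwarz inequality,
$$\begin{aligned}4t^4u^2v^2\,w_t(y,u)w_t(y,v)&=\big(t^2u^2+(y-u)^2\big)\big((y-v)^2+t^2v^2\big)\\&\ge t^2\big(u|y-v|+v|y-u|\big)^2\\&\ge t^2\min(u,v)^2(u-v)^2.\end{aligned}$$
Dividing by $4t^4u^2v^2$ gives (2.2). ∎

*Proof of Proposition 2.1.* Independence, Lemma 2.1 and Markov's inequality give $\mathrm P(\theta\notin U)\le\alpha$. If $u,v\in U$, then (2.2) yields $(d(u,v)/(2t))^{2m}<\mathrm e^{2L}\le\mathrm e^m$. Thus $d(u,v)<2t\sqrt{\mathrm e}=2\eta$. ∎

**Lemma 2.2.** *Let $\delta_1,\dots,\delta_k>0$ and $\sum_j\delta_j>\varepsilon/(1-\varepsilon)$. To a run of length $n$ for factor $j$, attach the number $h\ge0$ defined by*
$$\cosh h=\max\big(1,\delta_j\sqrt{n/B}\big).$$
*Let $\mathrm Q$ be the law under which this run returns $1+\delta_j+\sigma\delta_j\tanh h$, where $\sigma$ is a new fair random sign. If an algorithm of finite cost is correct with no bias bound, then*
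$$L'\le\mathrm E_{\mathrm Q}\sum_i\ln\cosh h_i+\Big(\mathrm E_{\mathrm Q}\sum_ih_i^2\Big)^{1/2}, \tag{2.3}$$
*where the sums extend over the runs that it makes.*

*Proof.* Define two instances by $\mu_j^\pm=1+\delta_j\pm\delta_j$. Their runs have the same form as under $\mathrm Q$, but the signs have the laws $\mathrm P_\pm(\sigma)=\mathrm e^{\pm\sigma h}/(2\cosh h)$. Since $\mathrm E_\pm\sigma=\pm\tanh h$, the absolute MSE of a run is
$$\delta_j^2(1-\tanh^2h)=\delta_j^2/\cosh^2h\le B/n.$$
As $\mu_j^\pm\ge1$, both instances satisfy (1.2).

We have $\theta^-=1$ and $\theta^+\ge1+2\sum_j\delta_j>(1+\varepsilon)/(1-\varepsilon)$. No output is therefore accurate for both instances. Put $S=\sum_i\sigma_ih_i$ and $I=\sum_i\ln\cosh h_i$. The density of $\mathrm P_\pm$ with respect to $\mathrm Q$ is $\mathrm e^{\pm S-I}$. Adding the two error probabilities and using Jensen's inequality, we obtain
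$$2\alpha\ge\mathrm E_{\mathrm Q}\mathrm e^{-|S|-I}\ge\exp\{-\mathrm E_{\mathrm Q}|S|-\mathrm E_{\mathrm Q}I\}.$$
Under $\mathrm Q$ the terms of $S$ are martingale differences, so $\mathrm E_{\mathrm Q}S^2=\mathrm E_{\mathrm Q}\sum_ih_i^2$. This gives (2.3). ∎

*Proof of Proposition 2.2.* Take all $\delta_j$ equal to some $\delta>\varepsilon/((1-\varepsilon)k)$, and put $X=\delta^2N/B$. For a run with $x=\delta^2n/B$ we have
$$\ln\cosh h=\tfrac12\ln_+x\le x/(2\mathrm e),\qquad h^2\le\sinh^2h\le x.$$
By (2.3), $L'\le X/(2\mathrm e)+\sqrt X$. Considering separately $X\le2\mathrm eL'$ and $X>2\mathrm eL'$, we get $X\ge2\mathrm e(L'-\sqrt{2\mathrm eL'})$. Now let $\delta$ decrease to $\varepsilon/((1-\varepsilon)k)$. ∎

## 3. Product estimators with a fixed schedule

By (2.2), runs of one length give evidence against a wrong value which grows logarithmically with its error. In a product the errors add, so we want the evidence to grow linearly. This can be arranged by adding many shorter runs.

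**Theorem 3.1.** *With no bias bound, there is a correct, nonadaptive and nonrandomized algorithm whose cost is at most*
$$8(1+\varepsilon)^3Bk^2\varepsilon^{-2}\big(\sqrt L+2\sqrt k\big)^2.$$

**Proposition 3.1.** *Let $N$ be the cost of an algorithm which is correct with no bias bound.*

(i) *If the algorithm is nonadaptive, then $N\ge(8-o(1))(1-\varepsilon)^2Bk^2\varepsilon^{-2}L$ as $k\to\infty$ and $\alpha\to0$, uniformly in $B$ and $\varepsilon$.*

(ii) *If the algorithm is nonrandomized, then $N\ge Bk^3\varepsilon^{-2}/16$.*

By (i), the constant $8$ is exact for nonadaptive algorithms when $\varepsilon\to0$, $k\to\infty$ and $L/k\to\infty$. By (ii) and the lower bound in Theorem 4.1 below, the least cost of a nonrandomized algorithm is $\asymp Bk^2\varepsilon^{-2}(k+L)$. For comparison, estimating each factor by a median with precision of order $\varepsilon/k$ and confidence $1-\alpha/k$ costs order $Bk^3\varepsilon^{-2}(L+\ln k)$.

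The schedule is given by the next lemma. The idea of protecting an accurate measurement by many cheap ones is familiar from robust phase estimation [14].

**Lemma 3.1.** *Let $r\ge1$ be an integer and let $\lambda\ge2r$. From a fixed list of runs for factor $j$, of total length at most $B\lambda^2(2r+1)/r^2+\lambda$, one can construct a continuous function $\Lambda_j:(0,\infty)\to[0,\infty)$ such that*
$$\mathrm P(\Lambda_j(\mu_j)\ge x)\le\mathrm e^{-x}\quad\text{for }x\ge0, \tag{3.1}$$
$$\Lambda_j(u)+\Lambda_j(v)\ge\lambda d(u,v)-2r\quad\text{for all }u,v>0. \tag{3.2}$$

*Proof.* Let $M=\lfloor\lambda/2\rfloor$. For $i=0,\dots,M$, put $t_i=\max(i,r)/\lambda$, and let $Y_i$ be a run of length $\lceil B/t_i^2\rceil$. The total length is at most
$$B\lambda^2\Big(\frac{r+1}{r^2}+\sum_{i>r}\frac1{i^2}\Big)+M+1\le B\lambda^2\,\frac{2r+1}{r^2}+\lambda.$$
With the empty sum equal to $0$, define
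$$\Lambda_j(u)=\max_{0\le m\le M+1}\ \sum_{0\le i<m}\ln w_{t_i}(Y_i,u).$$
By Lemma 2.1, the products $\prod_{i<m}w_{t_i}(Y_i,\mu_j)$ form a nonnegative supermartingale starting at $1$. The maximal inequality for such supermartingales gives (3.1).

Let $x=\lambda d(u,v)/2$, so that $x<M+1$. The indices with $\lambda t_i<x$ form an initial segment. Using this segment in both maxima and applying (2.2), we get
$$\Lambda_j(u)+\Lambda_j(v)\ge2g(x),\qquad g(x)=\sum_{i=0}^M\ln_+\frac{x}{\max(i,r)}.$$
The function $g$ is continuous and vanishes on $[0,r]$. At noninteger points of $(r,M+1)$ we have $g'(x)=(\lfloor x\rfloor+1)/x\ge1$. Hence $g(x)\ge x-r$, which is (3.2). ∎

*Proof of Theorem 3.1.* Put $Q=(\sqrt L+\sqrt k)^2$, $r=\lceil Q/k\rceil$ and $\lambda=2rk/\eta$. Apply Lemma 3.1 to each factor, and let
$$U=\Big\{u_1\cdots u_k:\ \sum_{j=1}^k\Lambda_j(u_j)<rk\Big\}.$$
The variables $\Lambda_j(\mu_j)$ are independent. By (3.1) and the Chernoff bound with $s=\sqrt L/(\sqrt L+\sqrt k)$,
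$$\mathrm P(\theta\notin U)\le\mathrm e^{-sQ}(1-s)^{-k}\le\exp\Big\{-sQ+\frac{ks}{1-s}\Big\}=\mathrm e^{-L}.$$
Suppose that $(u_j)$ and $(v_j)$ both satisfy the inequality defining $U$. Summing (3.2) gives $\lambda\sum_jd(u_j,v_j)<4rk$. Consequently,
$$d\Big(\prod_ju_j,\prod_jv_j\Big)\le1-\prod_j\big(1-d(u_j,v_j)\big)\le\sum_jd(u_j,v_j)<2\eta.$$
Thus (2.1) holds. Since $rk\le Q+k$, the cost is at most
$$\frac{4Bk^3(2r+1)}{\eta^2}+\frac{2rk^2}{\eta}\le\frac{8Bk^2}{\eta^2}\Big(Q+\frac{3k}2\Big)\Big(1+\frac\eta4\Big).$$
The result follows because $Q+3k/2\le(\sqrt L+2\sqrt k)^2$. ∎

*Proof of Proposition 3.1.* (i) We apply Lemma 2.2 with random $\delta_j$. Let $V_1,\dots,V_k$ be independent, with density $2v^{-3}$ on $[1,\infty)$, so that $\mathrm EV_j=2$. Fix $\kappa\in(0,1)$ and put
$$a=\frac{\varepsilon}{2\kappa k(1-\varepsilon)},\qquad\delta_j=aV_j,\qquad p=\mathrm P\Big(\sum_jV_j>2\kappa k\Big).$$
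The hypothesis of Lemma 2.2 holds with probability $p$, and $p\to1$ as $k\to\infty$.

Consider a run of length $n$ and write $y=a\sqrt{n/B}$, so that $\cosh h=\max(1,yV_j)$. Extending the integral over $v$ to $(0,\infty)$ and substituting $z=yv$, we find
$$\mathrm E\ln\cosh h\le2y^2\int_1^\infty\frac{\ln z}{z^3}\,\mathrm dz=\frac{y^2}2,\qquad\mathrm Eh^2\le2y^2\int_1^\infty\frac{\operatorname{arcosh}^2z}{z^3}\,\mathrm dz=2y^2\ln2.$$
The algorithm is nonadaptive, so its list of runs is independent of the $V_j$. The right-hand side of (2.3) is always nonnegative. Averaging (2.3) over the $V_j$ and using Jensen's inequality therefore gives
$$pL'\le X+2\sqrt X,\qquad X=\frac{a^2N}{2B}.$$
It follows that $X\ge pL'-2\sqrt{L'}$, that is,
$$N\ge8\kappa^2(1-\varepsilon)^2Bk^2\varepsilon^{-2}\big(pL'-2\sqrt{L'}\big).$$
This proves (i), since $\kappa$ can be arbitrarily close to $1$.

(ii) Take the instance in which every $\mu_j$ and every output equals $1$. A correct algorithm must make a run for each factor. Let $n_j$ be the length of its longest run for factor $j$.

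Define a second instance by $1/\mu_j=1+\sqrt{B/n_j}$. Runs of length at most $n_j$ return $1$, and longer runs return $\mu_j$. Then (1.2) holds. The algorithm gives the same deterministic answer on both instances, so
$$\prod_j\Big(1+\sqrt{B/n_j}\Big)\le\frac{1+\varepsilon}{1-\varepsilon}\le1+4\varepsilon.$$
Hence $\sum_j\sqrt{B/n_j}\le4\varepsilon$, and convexity yields $\sum_jn_j\ge Bk^3/(16\varepsilon^2)$. ∎

## 4. Bias and the cost of estimating a product

We now allow any bias bound and any algorithm. Define
$$n_0=\lceil BkL\varepsilon^{-2}\rceil,\qquad n_{\ell+1}=\Big\lceil\frac{4B}{b(n_\ell)^2}\Big\rceil.$$
If $b(n_\ell)=0$, all later terms are $\infty$. Thus $n_{\ell+1}$ is the length at which the bound on the whole error falls to half of the bias allowed at length $n_\ell$. Since $b(n)^2\le B/n\le B$, for finite $n_\ell$ we have
$$n_{\ell+1}\ge4n_\ell,\qquad\frac{4B}{n_{\ell+1}}\le b(n_\ell)^2\le\frac{5B}{n_{\ell+1}}. \tag{4.1}$$
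Let
$$J=\max\big(1,\ \#\{\ell\ge0:\ n_\ell\le Bk^2\varepsilon^{-2}\}\big).$$

**Theorem 4.1.** *There are universal constants $c,C>0$ such that the following holds for all $k\ge1$, $B\ge1$, $\varepsilon\le\frac12$, $\alpha\le\frac18$ and every nonincreasing $b$ with $0\le b(n)\le\sqrt{B/n}$.*

(i) *Some correct algorithm has cost at most $C\,Bk^2\varepsilon^{-2}LJ^2$.*

(ii) *For every correct algorithm there is an instance on which the expected total length of the runs is at least $c\,Bk^2\varepsilon^{-2}LJ^2$.*

The algorithm first computes pilot estimates of all factors. It then estimates the total error of the pilot from factors drawn at random. One pilot serves all repetitions of the second stage, so the pilot must itself succeed with high probability. The following lemma provides what is needed.

**Lemma 4.1.** *Let $L\le k$ and $\lambda\ge2$. At cost at most $4Bk\lambda^2$ one can compute $\tilde\mu_1,\dots,\tilde\mu_k>0$ with the following property. With probability at least $1-\alpha/2$ there is a set $A\subset\{1,\dots,k\}$ such that the errors $d_j=d(\tilde\mu_j,\mu_j)$ satisfy*
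$$\sum_{j\in A}d_j^2\le\frac{300k}{\lambda^2},\qquad\sum_{j\notin A}d_j\le\frac{300\sqrt{kL}}\lambda. \tag{4.2}$$

*Proof.* Use Lemma 3.1 with $r=1$, and choose $\tilde\mu_j$ so that $\Lambda_j(\tilde\mu_j)\le\inf\Lambda_j+1$. By (3.2),
$$\lambda d_j\le W_j:=3+2\Lambda_j(\mu_j).$$
Put $T=\sqrt{k/L}$, $s=1/(4T)$ and $\psi(w)=w\min(w,T)$. Then $s\psi(w)\le w/4$ and $\psi(w)\le w^2$. From $\mathrm e^x\le1+x\mathrm e^x$ and (3.1),
$$\mathrm E\,\mathrm e^{s\psi(W_j)}\le1+s\,\mathrm E\big[W_j^2\mathrm e^{W_j/4}\big]\le1+s\,\mathrm e^{3/4}\int_0^\infty(3+2x)^2\mathrm e^{-x/2}\,\mathrm dx.$$
The integral equals $130$, so the right-hand side is at most $\mathrm e^{276s}$. By independence,
$$\mathrm P\Big(\sum_j\psi(W_j)>300k\Big)\le\mathrm e^{-24ks}=\mathrm e^{-6\sqrt{kL}}\le\frac\alpha2.$$
Outside this event, (4.2) holds with $A=\{j:W_j\le T\}$. ∎

Assume that $L\le k$. Let $K\ge600$ be a universal constant, to be fixed in the proof, and set
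$$\bar n=\lceil K^2Bk^2\varepsilon^{-2}\rceil,\qquad H=\min\{\ell:n_\ell\ge\bar n\},$$
$$\nu_\ell=\min(n_\ell,\bar n),\qquad q_\ell=\lceil(H+1)\bar n/\nu_\ell\rceil.$$
Let $m$ be the least odd integer with $m\ge3L$. Given the pilot, a copy of the variable $D_\ell$ is generated by drawing $j$ uniformly from $\{1,\dots,k\}$ and computing, from new runs,
$$D_0=k\Big(\frac{\hat\mu_j(\nu_0)}{\tilde\mu_j}-1\Big),\qquad D_\ell=k\,\frac{\hat\mu_j(\nu_\ell)-\bar\mu_{j\ell}}{\tilde\mu_j}\quad(1\le\ell\le H).$$
Here $\bar\mu_{j\ell}$ is the average of $\lceil\nu_\ell/\nu_{\ell-1}\rceil$ runs of length $\nu_{\ell-1}$ for factor $j$.

**Algorithm 4.1.** (*Product with a sampled correction.*)

1. Compute $\tilde\mu_1,\dots,\tilde\mu_k$ by Lemma 4.1 with $\lambda=K\sqrt{kL}/\varepsilon$. Put $\tilde\theta=\prod_j\tilde\mu_j$.
2. For $i=1,\dots,m$ and $\ell=0,\dots,H$, compute the average $\bar D_{i\ell}$ of $q_\ell$ new copies of $D_\ell$.
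3. Put $Z_i=\sum_{\ell=0}^H\bar D_{i\ell}$.
4. Output $\hat\theta=\tilde\theta\exp\{\operatorname{med}(Z_1,\dots,Z_m)\}$.

*Proof of Theorem 4.1(i).* If $L>k$, the claim follows from Theorem 3.1. Let $L\le k$ and use Algorithm 4.1.

*Cost.* We have $n_J>Bk^2\varepsilon^{-2}$, so (4.1) gives $H\le J+\lceil\log_2K\rceil$. A copy of $D_\ell$ costs at most $3\nu_\ell$, and $q_\ell\nu_\ell\le2(H+1)\bar n$. The total cost is at most $4Bk\lambda^2+6m(H+1)^2\bar n$, which is of the required order for fixed $K$.

For the error analysis, condition on a pilot satisfying (4.2). The constants in the $O(\cdot)$ terms below are universal and do not depend on $K$. Since $K\ge600$, every $d_j$ is at most $\frac12$. Hence $\mu_j/\tilde\mu_j\in[\frac12,2]$, and $z_j=\mu_j/\tilde\mu_j-1$ satisfies $|z_j|\le2d_j$. Write $z_j'=z_j\mathbf 1(j\in A)$ and $z_j''=z_j-z_j'$. Then
$$\sum_jz_j'^2=O\Big(\frac{\varepsilon^2}{K^2L}\Big),\qquad\sum_j|z_j''|=O\Big(\frac\varepsilon K\Big). \tag{4.3}$$

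*Bias.* The expectations of the $D_\ell$ telescope, so
$$\mathrm EZ_i=\sum_j\Big(\frac{\mathrm E\,\hat\mu_j(\bar n)}{\tilde\mu_j}-1\Big).$$
By (1.2), this differs from $\sum_jz_j$ by at most $2k\sqrt{B/\bar n}\le2\varepsilon/K$. Also $\ln(\theta/\tilde\theta)=\sum_j\ln(1+z_j)$, and $|\ln(1+z)-z|\le z^2$ for $z\ge-\frac12$. By (4.3),
$$|\mathrm EZ_i-\ln(\theta/\tilde\theta)|\le\frac{2\varepsilon}K+\sum_jz_j'^2+\Big(\sum_j|z_j''|\Big)^2=O\Big(\frac\varepsilon K\Big). \tag{4.4}$$

*Fluctuations.* Write $D_0=kz_j'+kz_j''+D_0^*$, where $D_0^*=k(\hat\mu_j(\nu_0)-\mu_j)/\tilde\mu_j$. Then $\mathrm E(D_0^*)^2\le4k^2B/\nu_0$.

For $1\le\ell\le H$ we have $\nu_{\ell-1}=n_{\ell-1}$. By (1.2), (1.3) and (4.1), the relative MSE of $\bar\mu_{j\ell}$ is at most $B/\nu_\ell+b(n_{\ell-1})^2\le6B/\nu_\ell$. Thus
$$\mathrm ED_\ell^2\le4(1+\sqrt6)^2k^2B/\nu_\ell\le49k^2B/\nu_\ell.$$
The averages of $D_0^*,D_1,\dots,D_H$ are independent, so their sum has variance at most
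$$\sum_{\ell=0}^H\frac{49k^2B}{\nu_\ell q_\ell}\le\frac{49k^2B}{\bar n}\le\frac{49\varepsilon^2}{K^2}.$$
Since $q_0\ge\bar n/n_0\ge k/L$, the average of the terms $kz_j'$ has variance at most $k\sum_jz_j'^2/q_0\le L\sum_jz_j'^2$. The average of the terms $kz_j''$ has mean absolute deviation at most $2\sum_j|z_j''|$. Together with (4.3) and (4.4), these bounds give
$$\mathrm E|Z_i-\ln(\theta/\tilde\theta)|=O(\varepsilon/K).$$

*Confidence.* Fix $K$ so large that the last expectation is at most $\varepsilon/16$. Each $Z_i$ then misses $\ln(\theta/\tilde\theta)$ by more than $\varepsilon/2$ with probability at most $\frac18$. The $Z_i$ are independent given the pilot. By the binomial bound [15, (2.6)], their median misses by that much with probability at most $\frac12(7/16)^{m/2}\le\alpha/2$.

Adding the failure probability of the pilot, we obtain $|\ln(\hat\theta/\theta)|\le\varepsilon/2$ with probability at least $1-\alpha$. This implies (1.1). ∎

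### 4.1. Corollaries

**Corollary 4.1.** *With no bias bound, the least cost is*
$$\asymp Bk^2\varepsilon^{-2}L\,\big(1+\ln_+(k/L)\big)^2.$$

In this case $n_\ell=4^\ell n_0$, so $J\asymp1+\ln_+(k/L)$. The penalty for ignorance of the bias shrinks as the confidence grows, and it is a constant factor once $\alpha\le\mathrm e^{-k}$.

**Corollary 4.2.** *Suppose that $b(n)\le(B/n)^\gamma$ for $n\ge B$, where $\gamma>\frac12$. Then $J\le\lceil\ln2/\ln(2\gamma)\rceil$. The least cost is therefore of order $Bk^2\varepsilon^{-2}L$, with constants depending only on $\gamma$.*

This follows from $n_{\ell+1}/B\ge(n_\ell/B)^{2\gamma}$ and $(n_0/B)^2>k^2\varepsilon^{-2}$.

Intermediate orders also occur. Let $b(n)=\sqrt{B/n}/\ln(\mathrm e+n/B)$, fix $\varepsilon$ and $\alpha$, and let $k\to\infty$. In the range counted by $J$, the ratios $n_{\ell+1}/n_\ell$ are of order $\ln^2k$. The least cost is then of order $Bk^2(\ln k/\ln\ln k)^2$.

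### 4.2. Remarks on other approaches

The telescoping sum in Algorithm 4.1 is the multilevel method of Heinrich [8] and Giles; see [7]. Its randomized forms are a standard way to remove bias [17]. Removing bias before multiplying is also the key step of the quantum algorithm in [3].

The closest result known to us is that of Asi et al. [1, Theorem 1]. It is stated for stochastic optimization, but its proof uses only an MSE bound of order $1/n$. Applying it to each factor, and then taking a median of products, gives expected cost $O(Bk^2\varepsilon^{-2}L\ln^2(k/\varepsilon))$. Corollary 4.1 replaces $k/\varepsilon$ by $k/L$ in the logarithm and shows that the resulting bound cannot be improved.

A squared logarithm also appears at the critical exponent in the multilevel construction of Paing and Jacot [16]. Lower bounds which match multilevel methods up to logarithmic factors, for a different problem, are given in [4]. We are not aware of an earlier characterization of the cost under a general bias bound.

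The constants in Theorem 4.1 have not been optimized and are large. For adaptive algorithms with fixed $k\ge2$ and no bias bound, our results place the leading constant as $\varepsilon,\alpha\to0$ between $2\mathrm e$ and $8$, but do not determine it. Our lower bounds do not cover methods which inspect the trajectories behind the runs.

### 4.3. Examples

**Example 4.1.** (*Slowly forgetting chains.*) Suppose that the runs are Markov chain averages without burn-in which satisfy (1.2). Suppose also that $|\mathrm Ef_j(X_i)/\mu_j-1|\le a\,i^{-\gamma}$ for $i\ge1$, with known $a$ and $\frac12<\gamma<1$. After enlarging $B$ we have (1.3) with $b(n)\le(B/n)^\gamma$. On this information alone MPA needs $(1+b(n))^k\le1+\varepsilon$, so its cost grows at least as $k^{1+1/\gamma}$. By Corollary 4.2, order $k^2$ suffices, as it does for the geometrically converging chains of [15].

**Example 4.2.** (*Nonsmooth factors.*) Let $\mu_j$ be the larger of two positive expectations, estimated by the larger of two averages. If each average has relative MSE at most $B/(2n)$, then (1.2) holds. If the two expectations coincide and the averages are independent, unbiased and normal, the bias has the same order as the standard deviation. A bias bound of order $1/n$ is then false, while Theorem 3.1 and Algorithm 4.1 apply.

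## Appendix A. Proof of the lower bound in Theorem 4.1

Let $\mathcal N$ be the total length of the runs. We may assume that its expectation is finite on every instance. We use the usual change-of-measure argument for sequential procedures; cf. [5] and [13].

Let $\mathrm P_0$ and $\mathrm P_1$ be two laws of the transcript of the algorithm. Suppose that some event has probability at least $1-2\alpha$ under $\mathrm P_0$ and at most $2\alpha$ under $\mathrm P_1$. By the data processing inequality and $\alpha\le\frac18$, the Kullback–Leibler divergence satisfies
$$\mathrm{KL}(\mathrm P_0\|\mathrm P_1)\ge(1-4\alpha)\ln\frac{1-2\alpha}{2\alpha}\ge\frac L4. \tag{A.1}$$
We also use the inequality $\ln((1+\varepsilon)/(1-\varepsilon))\le2.2\varepsilon$, valid for $\varepsilon\le\frac12$.

*The case $J\le48$.* Let a run of length $n$ have the gamma law with shape $n/B$ and mean $\mu_j$. It is unbiased and satisfies (1.2). Compare the instances $\mu_j\equiv1$ and $\mu_j\equiv\mathrm e^x$, where $x=3\varepsilon/k$. No output is accurate for both, so (A.1) applies.

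A run contributes $(n/B)(x+\mathrm e^{-x}-1)\le nx^2/(2B)$ to the divergence. By the chain rule, $\mathrm E_0\mathcal N\ge Bk^2L/(18\varepsilon^2)$. This proves the claim when $J\le48$.

From now on let $G=J-1\ge48$. Then $n_\ell\le Bk^2\varepsilon^{-2}$ for $\ell\le G$.

*The instances.* For $1\le\ell\le G$, put $s_\ell=\frac12\sqrt{B/n_\ell}$. By (4.1), $s_{\ell+1}\le s_\ell/2$, and
$$s_\ell\ge\frac\varepsilon{2k},\qquad\sum_{\ell=1}^Gs_\ell\le\frac\varepsilon{2\sqrt{kL}}\le\frac14,\qquad\sum_{i=\ell+1}^Gs_i\le\frac{b(n_\ell)}2. \tag{A.2}$$
Given digits $\xi_{j\ell}\in\{0,1\}$, let
$$\mu_j=1+\sum_{\ell=1}^Gs_\ell\,\xi_{j\ell}.$$
A run of length $n\ge n_G$ returns $\mu_j$. For a shorter run, let $\ell\ge1$ be the least index with $n<n_\ell$. The run draws a new Bernoulli variable $\zeta$ with mean $n/n_\ell$ and returns
$$1+\sum_{i=1}^{\ell-1}s_i\,\xi_{ji}+\frac{n_\ell}n\,\zeta s_\ell\,\xi_{j\ell}.$$
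By (A.2), its absolute bias is at most $b(n_\ell)/2\le b(n)/2$. Its variance is at most $s_\ell^2n_\ell/n=B/(4n)$. Since $\mu_j\ge1$, conditions (1.2) and (1.3) hold for every choice of the digits.

*Two priors.* Under $\mathrm P_0$ the digits are independent and fair. Under $\mathrm P_1$ they are independent, with
$$\mathrm P_1(\xi_{j\ell}=1)=\frac12+\beta_\ell,\qquad\beta_\ell=\frac{6\varepsilon}{Gks_\ell}\le\frac{12}G\le\frac14.$$
Let $M_i=\mathrm E_i\ln\theta$ for $i=0,1$. Couple the digits monotonically under the two priors. The logarithm has slope at least $\frac45$ on $[1,\frac54]$, so
$$M_1-M_0\ge\frac45\,k\sum_\ell s_\ell\beta_\ell=4.8\,\varepsilon.$$
Under either prior, the variables $\ln\mu_j$ are independent and lie in $[0,\varepsilon/(2\sqrt{kL})]$. By Hoeffding's inequality, each one-sided deviation of $\ln\theta$ from its mean by $\varepsilon$ has probability at most $\mathrm e^{-8L}\le\alpha$.

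Consequently, a correct algorithm satisfies
$$\mathrm P_0\big(\hat\theta\le(1+\varepsilon)\mathrm e^{M_0+\varepsilon}\big)\ge1-2\alpha,\qquad\mathrm P_1\big(\hat\theta\ge(1-\varepsilon)\mathrm e^{M_1-\varepsilon}\big)\ge1-2\alpha.$$
The two events are disjoint, because $4.8\varepsilon-2\varepsilon>2.2\varepsilon$. Thus (A.1) applies.

*The divergence.* Enlarge the transcript as follows. A run with $n<n_G$ discloses $\zeta$, the digits $\xi_{ji}$ with $i<\ell$, and also $\xi_{j\ell}$ if $\zeta=1$. A run with $n\ge n_G$ discloses all digits of $\mu_j$. The output of a run is a function of what it discloses.

Give a digit of level $i$ the weight $n_i$. By (4.1), the digits which a run of length $n$ discloses with certainty have total weight at most $4n/3$. The remaining digit contributes expected weight at most $n$. If $R_\ell$ denotes the number of distinct disclosed digits of level $\ell$, it follows that
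$$\sum_\ell n_\ell\,\mathrm E_0R_\ell\le3\,\mathrm E_0\mathcal N.$$

Given the past, undisclosed digits keep their prior law. Every step of the transcript therefore has the same conditional law under $\mathrm P_0$ and $\mathrm P_1$, except for the first disclosure of a digit. At level $\ell$ such a disclosure contributes $-\frac12\ln(1-4\beta_\ell^2)\le3\beta_\ell^2$ to the divergence. Since $\beta_\ell^2=144\,\varepsilon^2n_\ell/(G^2k^2B)$, the chain rule gives
$$\mathrm{KL}(\mathrm P_0\|\mathrm P_1)\le3\sum_\ell\beta_\ell^2\,\mathrm E_0R_\ell\le\frac{1296\,\varepsilon^2}{G^2k^2B}\,\mathrm E_0\mathcal N.$$
By (A.1), $\mathrm E_0\mathcal N\ge Bk^2\varepsilon^{-2}LG^2/5184$. The left-hand side is an average over finitely many instances, so the same bound holds on at least one of them. As $G\ge J/2$, Theorem 4.1(ii) follows. ∎

## References

[1] Asi, H., Carmon, Y., Jambulapati, A., Jin, Y. and Sidford, A. (2021). Stochastic bias-reduced gradient methods. arXiv:2106.09481.

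[2] Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Prob. Statist.* **48,** 1148–1185.

[3] Cornelissen, A. and Hamoudi, Y. (2023). A sublinear-time quantum algorithm for approximating partition functions. In *Proc. 34th ACM–SIAM Symp. Discrete Algorithms*.

[4] Creutzig, J., Dereich, S., Müller-Gronbach, T. and Ritter, K. (2009). Infinite-dimensional quadrature and approximation of distributions. *Found. Comput. Math.* **9,** 391–429.

[5] Dagum, P., Karp, R., Luby, M. and Ross, S. (2000). An optimal algorithm for Monte Carlo estimation. *SIAM J. Comput.* **29,** 1484–1496.

[6] Dyer, M. and Frieze, A. (1991). Computing the volume of convex bodies: a case where randomness provably helps. In *Probabilistic Combinatorics and its Applications*, American Mathematical Society, Providence, RI, pp. 123–169.

[7] Giles, M. B. (2015). Multilevel Monte Carlo methods. *Acta Numerica* **24,** 259–328.

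[8] Heinrich, S. (2001). Multilevel Monte Carlo methods. In *Large-Scale Scientific Computing* (Lecture Notes Comput. Sci. **2179**), Springer, Berlin, pp. 58–67.

[9] Huber, M. (2014). Improving Monte Carlo randomized approximation schemes. arXiv:1411.4074.

[10] Huber, M. (2019). An optimal $(\epsilon,\delta)$-randomized approximation scheme for the mean of random variables with bounded relative variance. *Random Structures Algorithms* **55,** 356–370.

[11] Jerrum, M. R., Valiant, L. G. and Vazirani, V. V. (1986). Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.* **43,** 169–188.

[12] Juditsky, A. B. and Nemirovski, A. S. (2009). Nonparametric estimation by convex programming. *Ann. Statist.* **37,** 2278–2300.

[13] Kaufmann, E., Cappé, O. and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *J. Mach. Learn. Res.* **17,** 1–42.

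[14] Kimmel, S., Low, G. H. and Yoder, T. J. (2015). Robust calibration of a universal single-qubit gate set via robust phase estimation. *Phys. Rev. A* **92,** 062315.

[15] Niemiro, W. and Pokarowski, P. (2009). Fixed precision MCMC estimation by median of products of averages. *J. Appl. Prob.* **46,** 309–329.

[16] Paing, A. and Jacot, A. (2026). Convex optimization is free when accuracy is expensive. arXiv:2609.35418.

[17] Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Operat. Res.* **63,** 1026–1043.

[18] van Parys, B. P. G. and Zwart, B. (2026). Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899.
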